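\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Net}{\mathrm{Net}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\pn}[1]{\|#1\|_{\mathrm{P}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Adaptive Pauli Basis Measurements Estimate All Stabilizer Fidelities
of an Arbitrary State from Polynomially Many Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

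\begin{document}
\maketitle

\begin{abstract}
Choosing local Pauli bases adaptively is known to save exponentially many copies
on state families designed to guide the learner. We show that the stabilizer
part of every state provides such guidance. Given an arbitrary $n$-qubit mixed
state, an adaptive protocol that measures each copy in a tensor-product Pauli
basis estimates its fidelities with all stabilizer states simultaneously, to
additive error $\varepsilon$, from $\widetilde O(n^2)\,\poly(1/\varepsilon)$
copies. It uses no entangling gates, quantum memory, or feed-forward within a
copy. Non-adaptive Pauli designs need $\Omega((3/2)^n)$ copies. Using the
polynomial Freiman--Ruzsa theorem, we deduce that
$\widetilde O(n^2)\,\poly(B/\varepsilon)$ copies suffice to estimate, within
$\varepsilon$, all but $\varepsilon 2^n$ of the $4^n$ Pauli expectation values,
as well as every observable whose Frobenius norm and Pauli $\ell_1$ norm are
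both at most $B$. In particular, every unknown pure state of polynomial Pauli
$\ell_1$ norm can be learned from polynomially many Pauli basis measurements. In
this model, polynomial dependence on each norm is necessary, and the fidelity of
an arbitrary state with one fixed superposition of two stabilizer states already
takes $2^{\Omega(\sqrt n)}$ copies to estimate. The upper bounds concern copy
complexity only: the exponents of $1/\varepsilon$ are large, and our classical
processing is not efficient.
\end{abstract}

\section{Introduction}

\subsection{Overview}

Measuring each qubit in the $X$, $Y$ or $Z$ basis is among the cheapest ways to
read out a quantum device, and choosing the next bases from earlier outcomes
requires only classical control. Goldar, Qin, Zhu, Gong and Wakin~\cite{GQZGW}
showed that this control can reduce the copy complexity of tomography from
exponential to polynomial. Their states are built for the purpose: each prefix
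of a hidden Pauli string carries a small signal, or ``breadcrumb,'' that leads
to the next symbol. They ask whether the mechanism occurs in other structured
families, and they name stabilizer-type states as neighbors of their
construction.

We show that breadcrumbs need not be planted. Whenever a state has noticeable
fidelity with a stabilizer state, it contains a trail leading to that state, and
a single adaptive protocol can follow all such trails at once. The input $\rho$
is an arbitrary mixed state. After $\widetilde O(n^2)\,\poly(1/\varepsilon)$
Pauli basis measurements, the protocol outputs a state $\sigma$ such that, with
high probability,
\[
|\bra{\phi}(\rho-\sigma)\ket{\phi}|\le\varepsilon
\qquad\text{for every stabilizer state }\ket\phi .
\]
The measurement model is exactly that of \cite{GQZGW}. Without adaptivity the
task needs $\Omega((3/2)^n)$ copies.

The result combines the strengths of two standard tools. Direct fidelity
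estimation~\cite{FL,SLP} uses only Pauli measurements and is efficient for
observables of small Pauli $\ell_1$ norm, but the observable must be named
before the experiment. Global Clifford shadows~\cite{HKP} allow observables of
small Frobenius norm to be named afterwards, but they need entangling circuits.
We prove that adaptive Pauli bases predict, simultaneously, all observables for
which both norms are polynomial. Thus the usual condition under which a
\emph{known} pure state can be checked by direct fidelity estimation, polynomial
Pauli $\ell_1$ norm, also suffices to learn an \emph{unknown} pure state from
polynomially many copies with the same measurements.

As in \cite{GQZGW}, the resource we count is copies. Our protocol performs
exhaustive classical searches of size $2^{O(n^2)}$, and we make no claim of
computational efficiency.

\subsection{Related Work}

For unrestricted states and general single-copy measurements, adaptivity does
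not improve the trace-distance rate~\cite{CHLLS}. Exponential gains occur for
the prefix family of \cite{GQZGW} and for the marker families of \cite{GQZGW2},
and the review~\cite{QWZ} calls for a more systematic account. Lee, Jiang and
Sharma~\cite{LJS} use single-qubit measurements, adapted between copies, to
learn states that are sparse in an unknown product basis. Our tomography result
covers pure states that are sparse in an unknown stabilizer basis, which may be
highly entangled. Neither class contains the other.

Stabilizer learning has mostly used entangling measurements. Bell sampling
learns exact stabilizer states~\cite{Mon}. It also underlies the agnostic
algorithm of Chen, Gong, Ye and Zhang~\cite{CGYZ}, which finds a nearly closest
stabilizer state to an arbitrary input. Single-copy Clifford measurements learn
states prepared with few non-Clifford gates~\cite{GIKL}. Bittel et
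al.~\cite{BEGMS} show that $\Theta(n)$ adaptive Clifford measurements learn a
stabilizer state, and their learner tolerates inputs of stabilizer fidelity
above $\sqrt{2/3}$. Cho and Kim~\cite{CK} reduce the circuit depth to
logarithmic in the average case. These algorithms are far faster classically
than ours.

With single-qubit measurements, $O(n^2)$ copies are known to determine an exact
graph state~\cite{ABDY}. For arbitrary inputs, the closest work is that of
Torres, Gidi and Pereira~\cite{TGP}. They run a local search over stabilizer
states driven by Pauli measurements, certify optimality above fidelity
$\cos^2(\pi/8)$, and report convergence in simulations of up to $14$ qubits. We
know of no earlier polynomial copy bound for agnostic tomography over all
stabilizer states with single-qubit measurements. Gupta, He and
O'Donnell~\cite{GHO} certify any known pure state with single-qubit
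measurements, but they use feed-forward within a copy, which our model forbids.

Our proofs borrow several ideas. Growing and pruning prefixes goes back to
Goldreich and Levin~\cite{GL}. Keeping a small net of high-fidelity candidates
while adding one qubit at a time is the approach of Bakshi et al.~\cite{Bak} to
product states. Measuring part of a state in the computational basis and
examining the rest appears in \cite{ABDY,GHO}. Our hypothesis is updated by
matrix multiplicative weights, as in \cite{ACHKN}. Lemma~\ref{lem:inverse}
adapts to differences of states the additive-combinatorial argument used in
tolerant stabilizer testing~\cite{ABD,BDH,MT}.

\subsection{Contributions and Paper Organization}

The main contribution is the adaptive protocol of Theorem~\ref{thm:main}. Its
key step is Lemma~\ref{lem:local}, which shows that a few random Pauli bases
test a hypothesis on an exponentially large neighborhood of stabilizer codes.
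Section~\ref{sec:setup} states the results. Section~\ref{sec:trail} identifies
the trails, and Section~\ref{sec:upper} shows how to follow them.
Section~\ref{sec:spectrum} extends the guarantee to the Pauli spectrum and to
tomography. Section~\ref{sec:lower} proves the lower bounds, and
Section~\ref{sec:discussion} lists open questions.

\section{Problem Setup and Main Results}\label{sec:setup}

\subsection{Measurement model and protocol classes}

Let $\rho$ be an unknown state of $n$ qubits. In one shot, the learner picks
$b\in\{X,Y,Z\}^n$, measures qubit $i$ of a fresh copy in the eigenbasis of
$b_i$, and records all $n$ outcomes. The whole string $b$ is fixed before that
copy is measured. An \emph{adaptive} protocol may choose $b$ using the outcomes
of earlier copies. A \emph{non-adaptive} protocol draws its entire schedule in
advance, possibly at random. We write $M$ for the maximum number of copies used.

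\subsection{Stabilizer states and the Pauli norm}

We identify pure states with their projectors. Let $\Stab_n$ be the set of pure
$n$-qubit stabilizer states. For an operator $O$, define the \emph{Pauli norm}
\[
\pn{O}:=2^{-n}\sum_{P\in\{I,X,Y,Z\}^{\otimes n}}|\Tr(PO)| ,
\]
the $\ell_1$ norm of its Pauli coefficients. For a known Hermitian $O$, sampling
these coefficients estimates $\Tr(O\rho)$ within $\varepsilon$ using a number of
shots of order $\pn{O}^2/\varepsilon^2$. For a pure state, $2\log_2\pn{\psi}$ is
the stabilizer R\'enyi entropy of order $1/2$~\cite{LOH}. For $B\ge1$, put
\[
\cO_B:=\{O=O^\dagger:\ \pn{O}\le B,\ \|O\|_{\mathrm F}\le B\}.
\]

The Pauli norm is Clifford invariant. It equals $1$ on stabilizer states and on
the matrix units $\ket x\bra{x'}$, and conjugation by a single-qubit unitary
increases it by a factor of at most $\sqrt3$. It is therefore at most
\begin{itemize}[nosep]
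\item $1$ for any mixture of stabilizer states;
\item $s$ for any Clifford image of a superposition of $s$ computational basis
states;
\item $3^{t/2}$ for any state prepared from $\ket{0^n}$ by Clifford gates and
$t$ other single-qubit gates.
\end{itemize}

\subsection{Main results}

Throughout, $\varepsilon,\eta\in(0,1)$ and $\ell:=\ln(2n/(\varepsilon\eta))$.
The first theorem makes no assumption on the input.

\begin{theorem}[All stabilizer fidelities]\label{thm:main}
There is an adaptive Pauli basis protocol that, for every $n$-qubit state
$\rho$, outputs a classical description of a state $\sigma$ satisfying
\[
\max_{\phi\in\Stab_n}|\Tr(\phi\rho)-\Tr(\phi\sigma)|\le\varepsilon
\]
with probability at least $1-\eta$. It uses
$M=O\big(\varepsilon^{-51}\,n(n+\ell)\,\ell\big)$ copies and
$O(\varepsilon^{-31}n\ell)$ distinct bases.
\end{theorem}

We have not optimized the powers of $\varepsilon$. Run at polynomially smaller
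error, the same protocol determines much more.

\begin{theorem}[Pauli spectrum and bounded observables]\label{thm:spectrum}
Let $B\ge1$. There is an adaptive Pauli basis protocol using
$n(n+\ell)\ell\cdot\poly(B/\varepsilon)$ copies that, for every $n$-qubit state
$\rho$, outputs a state $\sigma$ such that with probability at least $1-\eta$:
\begin{enumerate}[label=(\roman*),nosep]
\item $|\Tr(P(\rho-\sigma))|\le\varepsilon$ for all but at most
$\varepsilon2^n$ of the $4^n$ Pauli strings $P$;
\item $|\Tr(O(\rho-\sigma))|\le\varepsilon$ for all $O\in\cO_B$.
\end{enumerate}
\end{theorem}

The scale $2^n$ in (i) is the natural one, because $\sum_P\Tr(P\rho)^2\le2^n$
and a stabilizer state has exactly $2^n$ nonzero Pauli expectations.

\begin{corollary}[Tomography]\label{cor:tomo}
Each of the following can be done with adaptive Pauli basis measurements, with
probability at least $1-\eta$.
\begin{enumerate}[label=(\roman*),nosep]
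\item Let $\mathcal C$ be any known nonempty class of pure states of Pauli norm
at most $B$. For arbitrary $\rho$, find $\psi\in\mathcal C$ with
$\Tr(\psi\rho)\ge\sup_{\psi'\in\mathcal C}\Tr(\psi'\rho)-\varepsilon$, using
$n(n+\ell)\ell\cdot\poly(B/\varepsilon)$ copies.
\item If $\rho$ has rank at most $q$ and $\pn{\rho}\le B$, learn $\rho$ to trace
distance $\varepsilon$, using $n(n+\ell)\ell\cdot\poly(qB/\varepsilon)$ copies.
\item For an arbitrary $n$-qubit channel, estimate its entanglement fidelities
with all Clifford unitaries within $\varepsilon$, using
$n(n+\ell)\ell\cdot\poly(1/\varepsilon)$ calls on products of Pauli eigenstates.
\end{enumerate}
\end{corollary}

The last theorem shows that adaptivity and both norm bounds are needed.

\begin{theorem}[Limits]\label{thm:lower}
Consider Pauli basis protocols that succeed with probability at least $3/4$. Let
$\varepsilon<1/2$ and $1\le k\le n$.
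\begin{enumerate}[label=(\roman*),nosep]
\item A non-adaptive protocol for the task of Theorem~\ref{thm:main} needs
$M\ge\frac12(3/2)^n$, even on average over a suitable distribution of pure
stabilizer inputs.
\item An adaptive protocol that, for every input, estimates within $\varepsilon$
all observables with $\pn{O}\le1$ and $\|O\|_{\mathrm F}\le2^{k/2}$ needs
$M\ge\frac12 3^k$. So does one that estimates the Pauli expectations within
$\varepsilon$ with fewer than $2^{n-k-1}$ exceptions.
\item There are two orthogonal pure states of Pauli norm at most $2^{k/2}$ that
an adaptive protocol needs $M\ge\frac12(3/2)^{k/2}$ copies to distinguish.
\item Let $\ket\chi\propto\ket0^{\otimes n}+\ket+^{\otimes n}$. An adaptive
protocol that estimates $\bra\chi\rho\ket\chi$ within $1/10$ for every $\rho$
needs $M\ge2^{\Omega(\sqrt n)}$.
\end{enumerate}
\end{theorem}

Part (i) formalizes a familiar obstruction from GHZ states (see
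\cite{LJS,CK,Jam}), and part (ii) uses the spike states discussed in
\cite{GQZGW}. Part (iv) shows that Theorem~\ref{thm:main} does not extend to
targets of stabilizer rank two.

\paragraph{Informal summary.}
Every stabilizer state is the end of a nested chain of codes, in which the
$k$th code involves only $Z$ operators beyond qubit $k$. The codes on which a
state has large weight may be exponentially numerous, but they form
$O(1/\varepsilon)$ clusters. The protocol keeps one center per cluster and
increases $k$ one step at a time. At each step it corrects its hypothesis until
the hypothesis is accurate around every center, and then it chooses new centers.

\section{Prefix Codes and Intuition}\label{sec:trail}

In this section and the next, fix
\begin{equation}\label{eq:params}
r:=\lceil\log_2(16/\varepsilon^2)\rceil,\qquad
J:=\lceil2^{14}\varepsilon^{-4}\rceil,\qquad
\delta:=\frac{\varepsilon^2}{32J^2}.
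\end{equation}

\subsection{Prefix codes}

Label the Hermitian $k$-qubit Pauli strings by $W_u$, $u\in\F_2^{2k}$, in the
usual way. Then $W_uW_v$ is a phase times $W_{u+v}$, and
$W_uW_v=(-1)^{[u,v]}W_vW_u$, where $[\cdot,\cdot]$ is the symplectic form. A
subspace is \emph{isotropic} if the form vanishes on it. It is
\emph{Lagrangian} if it is isotropic of the maximal dimension $k$, or
equivalently if $L=L^\perp$. The formula
\[
d(L,L'):=k-\dim(L\cap L')
\]
defines a metric on Lagrangians. Let $L^+\subset\F_2^{2(k+1)}$ be the Lagrangian
obtained by appending $I$ or $Z$ to each string of $L$. The map $L\mapsto L^+$
preserves distances.

Let $0\le k\le n$. We call the first $k$ qubits the prefix and the others the
suffix. A \emph{depth-$k$ code over} a Lagrangian $L\subset\F_2^{2k}$ is an
$n$-qubit projector
\begin{equation}\label{eq:code}
\Pi=\E_{u\in L}\,g_u,\qquad g_u=\pm W_u\otimes Z^{z(u)},\quad z(u)\in\F_2^{n-k},
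\end{equation}
where $g_ug_v=g_{u+v}$ for all $u,v\in L$. In particular $z$ is linear.
Averages over finite sets are uniform throughout. Fixing the suffix to a
computational basis state $x$ turns the $g_u$ into the stabilizer group of a
pure $k$-qubit state. Hence
\begin{equation}\label{eq:blocks}
\Pi=\sum_{x\in\F_2^{n-k}}\phi_x\otimes\proj x,
\qquad \phi_x=2^{-k}\sum_{u\in L}\pm W_u\in\Stab_k .
\end{equation}
The only depth-$0$ code is the identity, and the depth-$n$ codes are the
elements of $\Stab_n$.

\subsection{Every stabilizer state has a trail}

The first $k$ standard generators of a graph state define a depth-$k$ code. A
similar chain exists for every stabilizer state.

\begin{lemma}[Trail]\label{lem:trail}
For every $\phi\in\Stab_n$ there are depth-$k$ codes $\Pi_k$ over Lagrangians
$L_k$, for $0\le k\le n$, such that
\[
I=\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_n=\phi,
\qquad d(L_k,L_{k-1}^+)\le1\quad(1\le k\le n).
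\]
\end{lemma}

\begin{proof}
We construct $\Pi_{k-1}$ from $\Pi_k=\E_{u\in L_k}g_u$. Let $V\subset L_k$
consist of the strings whose last letter is $I$ or $Z$, so that $\dim V\ge k-1$.
Let $L_{k-1}$ be the image of $V$ under deletion of the last letter. It is
isotropic, since $I$ and $Z$ commute.

If the string $I\cdots IZ$ is not in $L_k$, deletion is injective on $V$. If it
is in $L_k$, then $V=L_k$ and the kernel has dimension one. In both cases
$\dim L_{k-1}\ge k-1$, so $L_{k-1}$ is Lagrangian.

Choose a subspace $V'\subset V$ that maps bijectively onto $L_{k-1}$. Then
$\Pi_{k-1}:=\E_{u\in V'}g_u$ is a depth-$(k-1)$ code over $L_{k-1}$. It imposes
a subgroup of the constraints of $\Pi_k$, so $\Pi_{k-1}\succeq\Pi_k$. Finally,
$V'\subset L_k\cap L_{k-1}^+$ has dimension $k-1$.
\end{proof}

\subsection{Heavy codes form few clusters}

Call a Lagrangian $L\subset\F_2^{2k}$ \emph{heavy} for a state $\sigma$ if some
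depth-$k$ code $\Pi$ over $L$ has $\Tr(\Pi\sigma)\ge\varepsilon/2$. Let
$\Net_k(\sigma)$ be a maximal set of heavy Lagrangians with pairwise distances
at least $r$, chosen by any fixed rule.

\begin{lemma}[Small nets]\label{lem:net}
Every Lagrangian that is heavy for $\sigma$ lies within distance $r-1$ of a
member of $\Net_k(\sigma)$, and $|\Net_k(\sigma)|\le4/\varepsilon$.
\end{lemma}

\begin{proof}
The first claim follows from maximality. For the second, let
$\Pi^{(1)},\dots,\Pi^{(\nu)}$ be codes witnessing that the members of the net
are heavy. By \eqref{eq:blocks} and orthogonality of Pauli strings, for
$i\ne j$,
\[
\Tr\big(\phi^{(i)}_x\phi^{(j)}_x\big)\le2^{-k}|L^{(i)}\cap L^{(j)}|
\le2^{-r}\le(\varepsilon/4)^2 .
\]
For each $x$, the Gram matrix of the vectors $\ket{\phi_x^{(i)}}$ therefore has
norm at most $1+\nu\varepsilon/4$. The same bound holds for
$\sum_i\phi^{(i)}_x$, and hence for $\sum_i\Pi^{(i)}$. Taking the expectation in
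$\sigma$ gives $\nu\varepsilon/2\le1+\nu\varepsilon/4$.
\end{proof}

\subsection{Why this helps adaptivity}

If $\Tr(\phi\rho)\ge\varepsilon$, every code on the trail of $\phi$ has weight
at least $\varepsilon$ in $\rho$. We cannot list all such trails: the state
$\ket{0^n}$ has fidelity $1/2$ with $(\ket{0^n}+\ket x)/\sqrt2$ for every
$x\ne0$. We can keep only a net. The next Lagrangian on a trail is then known
only to lie in a ball of radius $r$, which contains exponentially many
Lagrangians.

We must therefore estimate the weights of all codes over such a ball at once.
Their stabilizers lie in unknown cosets of the center. Positivity of $\rho$
identifies the cosets that matter. A coset contributes through off-diagonal
entries of $\rho$ in the eigenbasis of the center, and such an entry can be
large only if it connects two large diagonal entries. The next section makes
this precise.

\section{Adaptive Upper Bound}\label{sec:upper}

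\subsection{Probes}

Fix a depth $k$ and a known hypothesis state $\sigma$, and write
$\Delta=\rho-\sigma$. A \emph{probe} is a pair $(u,f)$ with $u\in\F_2^{2k}$ and
$f:\F_2^{n-k}\to\{\pm1\}$. Its observables and its discrepancy are
\[
O_{u,f,z}:=W_u\otimes\sum_xf(x)(-1)^{z\cdot x}\proj x\quad(z\in\F_2^{n-k}),
\qquad
e(u,f):=\max_z|\Tr(O_{u,f,z}\Delta)|\in[0,2].
\]
All observables of a probe are diagonal in one Pauli basis: take the letters of
$W_u$, with $I$ replaced by $Z$, followed by $Z$ on the suffix. One shot in that
basis gives a $\pm1$ sample of each of them.

Now fix a Lagrangian $\Lambda\subset\F_2^{2k}$ and let
$\cY=\F_2^{2k}/\Lambda$. Choose a joint unit eigenvector of the $W_u$,
$u\in\Lambda$, with eigenvalues $\kappa_u\in\{\pm1\}$. Applying to it one Pauli
string from each coset gives an orthonormal basis $\{\ket y\}_{y\in\cY}$ of the
prefix with
\begin{equation}\label{eq:basis}
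\kappa_uW_u\ket y=(-1)^{[u,y]}\ket y\quad(u\in\Lambda),\qquad
W_v\ket y\propto\ket{y+h}\quad(v\in h,\ h\in\cY).
\end{equation}
Here $[u,y]$ is a well-defined nondegenerate pairing of $\Lambda$ with $\cY$.
For a state $\omega$, put
\[
p_\omega(y,x):=\bra{y,x}\omega\ket{y,x},\qquad
p_\omega(x):=\sum_yp_\omega(y,x).
\]
Let $J'=\min\{J,2^k\}$. For each $x$, let $G_x=\{y_1(x),\dots,y_{J'}(x)\}$
consist of $J'$ distinct labels with the largest values of $p_\sigma(\cdot,x)$.
The learner knows these sets, and
\begin{equation}\label{eq:light}
p_\sigma(y,x)\le p_\sigma(x)/J\qquad\text{whenever }y\notin G_x .
\end{equation}

We attach two distributions of probes to the pair $(\sigma,\Lambda)$.
\begin{itemize}
\item[$\cD_1$:] Draw $u,v\in\Lambda$ and $j\in[J']$ independently and uniformly.
Return $(u,f)$ with $f(x)=(-1)^{[v,y_j(x)]}$.
\item[$\cD_2$:] Draw $x$ with probability $\frac12(p_\rho(x)+p_\sigma(x))$, and
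draw $i,j\in[J']$ independently and uniformly. Return $(u,1)$ with $u$ uniform
in the coset $y_i(x)+y_j(x)$.
\end{itemize}
A draw from $\cD_2$ costs at most one copy of $\rho$, measured in the
computational basis. The learner never measures in the entangled basis
$\{\ket y\}$.

\subsection{Probes control a whole neighborhood}

\begin{lemma}[Local agreement]\label{lem:local}
Suppose that the mean of $e$ is at most $\delta$ under both $\cD_1$ and $\cD_2$.
Then $|\Tr(\Pi\Delta)|\le\varepsilon/2$ for every depth-$k$ code $\Pi$ over
every Lagrangian $L$ with $d(L,\Lambda)\le r$.
\end{lemma}

\begin{proof}
For a coset $h\in\cY$, define
\[
\bar e(h):=\E_{u\in h}\,e(u,1),\qquad
\pi(h):=\sum_{x:\ h\in G_x+G_x}\frac{p_\rho(x)+p_\sigma(x)}2 .
\]
The distribution $\cD_2$ selects the coset $h$ with probability at least
$\pi(h)/J^2$. It selects the zero coset whenever $i=j$, which has probability at
least $1/J$. Hence
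\begin{equation}\label{eq:D2}
\sum_{h\in\cY}\pi(h)\bar e(h)\le J^2\delta,\qquad \bar e(0)\le J\delta .
\end{equation}

\emph{Step 1: the graph of an affine map has little mass outside the sets
$G_x$.} Let $t:\F_2^{n-k}\to\cY$ be affine. We claim that
\begin{equation}\label{eq:outside}
\sum_{x:\ t(x)\notin G_x}p_\omega(t(x),x)\le\frac2J
\qquad\text{for }\omega\in\{\rho,\sigma\}.
\end{equation}
For $\omega=\sigma$ the sum is at most $1/J$, by \eqref{eq:light}. To transfer
this to $\rho$, use \eqref{eq:basis} and orthogonality of characters to write
\begin{align*}
R_0&:=\sum_x\proj{t(x),x}
=\E_{u\in\Lambda}\ \kappa_uW_u\otimes\sum_x(-1)^{[u,t(x)]}\proj x,\\
R_j&:=\sum_{x:\ t(x)=y_j(x)}\proj{t(x),x}
=\E_{u,v\in\Lambda}\ \kappa_uW_u\otimes
\sum_x(-1)^{[u+v,t(x)]+[v,y_j(x)]}\proj x ,
\end{align*}
for $j\in[J']$. The functions $x\mapsto[u,t(x)]$ and $x\mapsto[u+v,t(x)]$ are
affine. So each term of the first average is, up to sign, an observable of the
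probe $(u,1)$. Each term of the second is, up to sign, an observable of the
probe that $\cD_1$ returns for $(u,v,j)$. It follows that
\[
|\Tr(R_0\Delta)|\le\bar e(0)\le J\delta,\qquad
\sum_{j=1}^{J'}|\Tr(R_j\Delta)|\le J\delta .
\]
The left side of \eqref{eq:outside} is the expectation of
$R_0-\sum_{j\ge1}R_j$ in $\omega$. For $\omega=\rho$ it is therefore at most
$1/J+2J\delta\le2/J$.

\emph{Step 2: decomposition into cosets.} Let $\Pi=\E_{u\in L}g_u$ be as in
\eqref{eq:code}. Put $K=L\cap\Lambda$ and $H=(L+\Lambda)/\Lambda\subset\cY$, so
that $|H|=2^k/|K|\le2^r$.

On $K$, both $u\mapsto g_u$ and $u\mapsto\kappa_uW_u\otimes Z^{z(u)}$ are
homomorphisms. They thus differ by a sign $(-1)^{c(u)}$ with $c$ linear.
Consequently $\Pi_K:=\E_{u\in K}g_u$ projects onto the span of the vectors
$\ket{y,x}$ with $(y,x)$ in
\[
\Omega:=\{(y,x):\ [u,y]=c(u)+z(u)\cdot x\ \text{ for all }u\in K\}.
\]
The linear map $y\mapsto[\,\cdot\,,y]|_K$ sends $\cY$ onto the dual of $K$, and
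its kernel is $K^\perp/\Lambda=H$. A linear right inverse gives an affine map
$s$ with
\[
\Omega=\{(s(x)+h,\,x):\ h\in H,\ x\in\F_2^{n-k}\}.
\]
Thus $\Omega$ is a union of $|H|$ graphs of affine maps, and it is invariant
under shifting $y$ by elements of $H$. By \eqref{eq:outside},
\eqref{eq:params} and $2^r\le32/\varepsilon^2$,
\begin{equation}\label{eq:gamma}
\sum_{(y,x)\in\Omega:\ y\notin G_x}p_\omega(y,x)\le\frac{2^{r+1}}J
\le\Big(\frac\varepsilon{16}\Big)^2
\qquad\text{for }\omega\in\{\rho,\sigma\}.
\end{equation}

For $h\in H$, the set $L\cap h$ is a coset $u_h+K$. Define
\[
A_h:=\E_{u\in L\cap h}\,g_u=g_{u_h}\Pi_K,
\qquad\text{so that}\qquad \Pi=\E_{h\in H}A_h .
\]

\emph{Step 3: two bounds for each coset.} The set $L\cap h$ has density $1/|H|$
in $h$, and $\pm g_u$ is an observable of the probe $(u,1)$. Therefore
\begin{equation}\label{eq:first}
|\Tr(A_h\Delta)|\le\E_{u\in L\cap h}\,e(u,1)\le|H|\,\bar e(h).
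\end{equation}

For the second bound, note that $g_{u_h}\ket{y,x}$ is a phase times
$\ket{y+h,x}$. Positivity of $\omega\in\{\rho,\sigma\}$ gives
\[
|\Tr(A_h\omega)|\le\sum_{(y,x)\in\Omega}|\bra{y,x}\omega\ket{y+h,x}|
\le\sum_{(y,x)\in\Omega}\sqrt{p_\omega(y,x)\,p_\omega(y+h,x)} .
\]
By Cauchy--Schwarz and \eqref{eq:gamma}, the terms with $y\notin G_x$ sum to at
most $\varepsilon/16$. So do the terms with $y+h\notin G_x$, by shift invariance
of $\Omega$. Each remaining term has $h\in G_x+G_x$, and the terms with a given
$x$ sum to at most $p_\omega(x)$, again by Cauchy--Schwarz. Adding the bounds
for $\rho$ and $\sigma$ yields
\begin{equation}\label{eq:second}
|\Tr(A_h\Delta)|\le\varepsilon/4+2\pi(h).
\end{equation}

The minimum of two nonnegative numbers is at most their geometric mean. So
\eqref{eq:first} and \eqref{eq:second} imply
$|\Tr(A_h\Delta)|\le\varepsilon/4+\sqrt{2|H|\pi(h)\bar e(h)}$. Averaging over
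$h\in H$ and using Jensen's inequality and \eqref{eq:D2}, we obtain
\[
|\Tr(\Pi\Delta)|\le\frac\varepsilon4+\Big(2\sum_{h\in H}\pi(h)\bar e(h)\Big)^{1/2}
\le\frac\varepsilon4+J\sqrt{2\delta}=\frac\varepsilon2 .\qedhere
\]
\end{proof}

\subsection{The protocol}

Set
\[
a=\frac\delta8,\quad
T=n+\Big\lceil\frac{2n}{a^2}\Big\rceil,\quad
F=\frac{16T}\varepsilon,\quad
m=\Big\lceil\frac4\delta\ln\frac{2F}\eta\Big\rceil,\quad
N=\Big\lceil\frac2{a^2}\ln\frac{2^{n+2}mF}\eta\Big\rceil .
\]
Start with $\sigma=I/2^n$, and let $\cN_0$ consist of the unique Lagrangian on
zero qubits. For $k=1,\dots,n$, stage $k$ repeats the following \emph{pass}.
\begin{enumerate}
\item Take as centers the members of
$\{L^+:L\in\cN_{k-1}\}\cup\Net_k(\sigma)$.
\item For each center $\Lambda$, draw $m$ independent probes from each of the
two distributions attached to $(\sigma,\Lambda)$. Measure each probe on $N$
fresh copies, and form the empirical means of all its observables.
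\item If the empirical mean of some observable $O$ differs from $\Tr(O\sigma)$
by more than $2a$, choose one such $O$. Replace it by $-O$ if necessary, so that
the empirical mean is the larger value. Update
\[
\sigma\leftarrow\frac{\exp(\ln\sigma+aO)}{\Tr\exp(\ln\sigma+aO)}
\]
and begin another pass.
\item Otherwise, set $\sigma_k=\sigma$ and $\cN_k=\Net_k(\sigma_k)$, and end the
stage.
\end{enumerate}
The hypothesis $\sigma$ carries over between stages, and the output is
$\sigma_n$. If the protocol has not finished after $T$ passes, it stops and
outputs the current hypothesis.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Cost.} By Lemma~\ref{lem:net}, a pass has at most $8/\varepsilon$ centers.
The protocol thus samples from at most $F$ probe distributions in total. It uses
at most $mF+1$ distinct bases and $mF(N+1)$ copies. Since
$\delta=\Theta(\varepsilon^{10})$, we have $F=O(n\varepsilon^{-21})$,
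$m=O(\ell\varepsilon^{-10})$ and $N=O((n+\ell)\varepsilon^{-20})$. This gives
the stated bounds.

\emph{Two good events.} Conditionally on the past, Hoeffding's inequality shows
that a given empirical mean is off by more than $a$ with probability at most
$2e^{-Na^2/2}$. There are at most $2^nmF$ such means. So all of them are
accurate within $a$, except with probability $\eta/2$.

Next, suppose that a probe distribution used in some pass has $\E e>\delta$.
Since $e\le2$, a draw has $e>\delta/2$ with probability at least $\delta/4$.
Conditionally on the history before the pass, all $m$ draws miss this event with
probability at most $\exp(-m\delta/4)\le\eta/(2F)$. So, except with probability
$\eta/2$, every such distribution produces a probe with $e>\delta/2$. Assume
from now on that both good events hold.

\emph{Termination.} An update from $\sigma$ to $\sigma'$ uses an observable with
eigenvalues in $\{\pm1\}$ and $\Tr(O(\rho-\sigma))>a$. The Golden--Thompson
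inequality and Hoeffding's lemma give
\[
\ln\Tr\exp(\ln\sigma+aO)\le\ln\Tr(\sigma e^{aO})\le a\Tr(O\sigma)+a^2/2 .
\]
The relative entropy $D(\rho\|\sigma)=\Tr(\rho(\ln\rho-\ln\sigma))$ therefore
satisfies
\[
D(\rho\|\sigma')-D(\rho\|\sigma)\le-a\Tr(O(\rho-\sigma))+a^2/2\le-a^2/2 .
\]
It starts at no more than $n\ln2$ and is nonnegative, so there are fewer than
$2n/a^2$ updates. Every other pass ends a stage. All $n$ stages thus finish
within $T$ passes.

\emph{Accuracy.} In the last pass of stage $k$, every drawn probe has
$e\le3a<\delta/2$. By the second good event, every distribution used in that
pass has $\E e\le\delta$. Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:stage}
|\Tr(\Pi(\rho-\sigma_k))|\le\varepsilon/2
\end{equation}
for every depth-$k$ code $\Pi$ whose Lagrangian is within distance $r$ of a
center of that pass.

Fix $\phi\in\Stab_n$, with trail $(\Pi_k,L_k)$ from Lemma~\ref{lem:trail}.
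Suppose first that $\Tr(\phi\rho)\ge\varepsilon$. We show by induction that
$L_k$ is within distance $r-1$ of a member of $\cN_k$. This holds for $k=0$. If
$d(L_{k-1},L)\le r-1$ for some $L\in\cN_{k-1}$, then
\[
d(L_k,L^+)\le d(L_k,L_{k-1}^+)+d(L_{k-1}^+,L^+)\le r .
\]
So \eqref{eq:stage} applies to $\Pi_k$, and
\[
\Tr(\Pi_k\sigma_k)\ge\Tr(\Pi_k\rho)-\varepsilon/2
\ge\Tr(\phi\rho)-\varepsilon/2\ge\varepsilon/2 .
\]
Thus $L_k$ is heavy for $\sigma_k$, and Lemma~\ref{lem:net} completes the
induction. In the last step \eqref{eq:stage} applies to $\Pi_n=\phi$, which is
the required estimate.

Suppose next that $\Tr(\phi\sigma_n)\ge\varepsilon$. Then $L_n$ is heavy for
$\sigma_n$, so it is within distance $r-1$ of a member of $\Net_n(\sigma_n)$.
That member is a center of the last pass, and \eqref{eq:stage} applies again. In
the remaining case both fidelities lie in $[0,\varepsilon)$, so they differ by
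less than $\varepsilon$.
\end{proof}

\section{From Stabilizer Fidelities to Tomography}\label{sec:spectrum}

We use two results from additive combinatorics. For a nonempty set
$A\subset\F_2^{2n}$, let $E(A)$ be the number of quadruples in $A^4$ that sum to
zero. Let $K\ge2$.
\begin{itemize}
\item \emph{Balog--Szemer\'edi--Gowers}~\cite[Section 2.5]{TV}. If
$E(A)\ge|A|^3/K$, then some $A'\subset A$ has $|A'|\ge K^{-C_0}|A|$ and
$|A'+A'|\le K^{C_0}|A'|$, where $C_0$ is an absolute constant.
\item \emph{Polynomial Freiman--Ruzsa}~\cite{GGMT}. If $|A+A|\le K|A|$, then $A$
is covered by at most $2K^{12}$ cosets of a subspace of cardinality at most
$|A|$.
\end{itemize}

\begin{lemma}[A stabilizer state detects many Pauli discrepancies]
\label{lem:inverse}
There is an absolute constant $C$ with the following property. Let
$\theta\in(0,1/2]$, and let $\Delta=\rho-\sigma$ be a difference of $n$-qubit
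states. If $A=\{u:|\Tr(W_u\Delta)|>\theta\}$ has more than $\theta2^n$ elements,
then $|\Tr(\phi\Delta)|>\theta^C$ for some $\phi\in\Stab_n$.
\end{lemma}

\begin{proof}
Let $Q=\sum_{u\in A}\mathrm{sgn}(\Tr(W_u\Delta))\,W_u$. Then
\[
\theta|A|\le\Tr(Q\Delta)\le2\|Q\|_\infty\le2(\Tr\,Q^4)^{1/4}
\le2\,(2^nE(A))^{1/4}.
\]
Since $|A|>\theta2^n$, this gives $E(A)\ge\theta^5|A|^3/16$. The two cited
theorems now provide a coset, of a subspace of size at most $|A|$, that contains
at least $\beta|A|$ points of $A$, where $\beta=\theta^{O(1)}$. Its linear span
$V$ satisfies $|V|\le2|A|$ and $|A\cap V|\ge\beta|A|$.

We show that $V$ is nearly isotropic. Put $V_0=V\cap V^\perp$, and write
$\dim V_0=k$ and $\dim V=2j+k$. After a Clifford change of basis, $V$ consists
of all Pauli strings on $j$ qubits, tensored with all $Z$ strings on $k$ further
qubits. For a state $\omega$, let $\widetilde\omega$ be its marginal on these
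$j+k$ qubits, dephased on the last $k$. Then
\[
\sum_{u\in V}\Tr(W_u\omega)^2=2^{j+k}\,\Tr(\widetilde\omega^2)\le2^{-j}|V| .
\]
Applying this to $\rho$ and $\sigma$ gives
\[
\theta^2\beta|A|\le\sum_{u\in V}\Tr(W_u\Delta)^2\le4\cdot2^{-j}|V|
\le8\cdot2^{-j}|A| ,
\]
so $2^j\le8/(\theta^2\beta)$.

The space $V$ is a union of $4^j$ cosets of $V_0$, and each of them spans an
isotropic subspace. Some Lagrangian $L$ therefore satisfies
$|A\cap L|\ge4^{-j}\beta|A|\ge\theta^{O(1)}2^n$. Let $\{\ket y\}$ be its joint
eigenbasis, which consists of stabilizer states. By
$\sum_y|\bra y\Delta\ket y|\le2$ and Parseval's identity,
\[
2\max_y|\bra y\Delta\ket y|\ge\sum_y\bra y\Delta\ket y^2
=2^{-n}\sum_{u\in L}\Tr(W_u\Delta)^2\ge\theta^{O(1)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Put $\theta=(\varepsilon/(3B))^2$ and apply Theorem~\ref{thm:main} with accuracy
$\theta^C$. When it succeeds, the set $A$ of Lemma~\ref{lem:inverse} has at most
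$\theta2^n$ elements. Since $\theta\le\varepsilon$, this proves (i).

For (ii), write $O=\sum_uo_uW_u$. Then $\sum_u|o_u|\le B$ and
$\sum_uo_u^2\le2^{-n}B^2$. Hence
\[
|\Tr(O\Delta)|\le\theta\sum_{u\notin A}|o_u|+2\sum_{u\in A}|o_u|
\le\theta B+2B\sqrt{2^{-n}|A|}\le3B\sqrt\theta=\varepsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tomo}]
Every state of Pauli norm at most $B$ belongs to $\cO_B$.

For (i), apply Theorem~\ref{thm:spectrum} with accuracy $\varepsilon/3$. Return
a member of $\mathcal C$ whose fidelity with $\sigma$ is within $\varepsilon/3$
of the supremum.

For (ii), use accuracy $\varepsilon'=\varepsilon^2/(2q)$. Return any state
$\widehat\rho\in\cO_B$ of rank at most $q$ that agrees with $\sigma$ within
$\varepsilon'$ on all of $\cO_B$. On the success event $\rho$ is such a state,
so one exists, and
\[
\|\rho-\widehat\rho\|_{\mathrm F}^2
=\Tr(\rho(\rho-\widehat\rho))-\Tr(\widehat\rho(\rho-\widehat\rho))
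\le4\varepsilon' .
\]
The difference has rank at most $2q$, so
$\frac12\|\rho-\widehat\rho\|_1\le\sqrt{2q\varepsilon'}=\varepsilon$.

For (iii), apply Theorem~\ref{thm:main} to the $2n$-qubit Choi state of the
channel. The required quantities are its fidelities with the Choi states of
Clifford unitaries, which are stabilizer states. To simulate one shot, draw the
reference outcome uniformly, send the complex conjugate of the corresponding
product eigenstate through the channel, and measure the output.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

Deciding between two hypotheses with success probability $3/4$ requires the
transcripts to have total variation distance at least $1/2$. If the one-shot
laws are within distance $\tau$ in every basis, a step-by-step coupling bounds
the transcript distance by $M\tau$, even for adaptive protocols. In that case
\begin{equation}\label{eq:twopoint}
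M\ge1/(2\tau).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
For $c\in\{X,Y,Z\}^n$, let $U_c$ be a product of single-qubit Clifford gates
that takes $Z$ to $c_i$ on qubit $i$. Draw $c$ and a sign uniformly, and let the
input be the stabilizer state $U_c(\ket{0^n}\pm\ket{1^n})/\sqrt2$. Given $c$,
fidelity estimates with error below $1/2$ determine the sign.

The operator $U_c\ket{0^n}\bra{1^n}U_c^\dagger$ has zero diagonal in the basis
$b$ as soon as $b_i=c_i$ for some $i$. Such a shot is independent of the sign. A
non-adaptive schedule is independent of $c$, so it contains any other kind of
shot with probability at most $M(2/3)^n$. Hence
$3/4\le\frac12+\frac12M(2/3)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Draw $c\in\{X,Y,Z\}^k$ uniformly, let $P_c$ be the corresponding Pauli string,
and compare
\[
\rho_0=2^{-k}I\otimes\proj{0^{n-k}},\qquad
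\rho_c=2^{-k}(I+P_c)\otimes\proj{0^{n-k}} .
\]
The observable $P_c\otimes\proj{0^{n-k}}$ has Pauli norm $1$ and Frobenius norm
$2^{k/2}$. Its expectation is $0$ in $\rho_0$ and $1$ in $\rho_c$. The same
holds for each of the $2^{n-k}$ strings $P_c\otimes Z^z$. Once $c$ is revealed,
either guarantee therefore decides between the two inputs, the second by a
majority vote.

The one-shot laws coincide unless the basis begins with $c$. Under $\rho_0$ the
transcript is independent of $c$, so such a basis occurs with probability at
most $M3^{-k}$. Coupling the two experiments until it occurs gives
$M3^{-k}\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $\ket w$ and $\ket{w^\perp}$ have Bloch vectors $\pm(1,1,1)/\sqrt3$, and set
\[
\ket{\psi_\pm}=\tfrac1{\sqrt2}
\big(\ket w^{\otimes k}\pm\ket{w^\perp}^{\otimes k}\big)\otimes\ket{0^{n-k}} .
\]
By Cauchy--Schwarz, any $k$-qubit state has Pauli norm at most $2^{k/2}$, and
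the factor $\ket{0^{n-k}}$ does not change the norm. In each single-qubit Pauli
basis $\{\ket o\}$ we have
$\sum_o|\langle o|w\rangle\langle w^\perp|o\rangle|=\sqrt{2/3}$. The one-shot
distance is thus at most $(2/3)^{k/2}$, and \eqref{eq:twopoint} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iv)]
Let $D$ be the least degree of a real polynomial that approximates the indicator
of $0^n$ within $1/3$ on $\{0,1\}^n$. Nisan and Szegedy~\cite{NS} proved that
$D=\Omega(\sqrt n)$. By linear programming duality there is a function
$\mu:\{0,1\}^n\to\mathbb R$ with $\sum_x|\mu(x)|=1$ and $\mu(0^n)\ge1/3$ that is
orthogonal to all polynomials of degree below $D$. Define
\[
E_0=\ket0\bra+,\qquad E_1=-\ket1\bra-,\qquad
\Gamma=\sum_x\mu(x)\,E_{x_1}\otimes\dots\otimes E_{x_n}.
\]
We have $\|\Gamma\|_1\le1$. Also $\Tr\,\Gamma=0$, because $\Tr E_0=\Tr E_1$ and
$\sum_x\mu(x)=0$. The positive and negative parts of $\Gamma+\Gamma^\dagger$
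therefore have the same trace, which is at most $1$. Adding the same multiple of
the identity to each gives states with $\rho_1-\rho_0=\Gamma+\Gamma^\dagger$.

We first compare their fidelities with $\ket\chi$. We have
$\bra{0^n}\Gamma\ket{+^n}=\mu(0^n)$. The other three matrix elements of $\Gamma$
between $\ket{0^n}$ and $\ket{+^n}$ have modulus at most $2^{-n/2}$. Hence
\[
\bra\chi(\rho_1-\rho_0)\ket\chi=\mu(0^n)+O(2^{-n/2})>1/5
\]
for large $n$, and an estimate within $1/10$ distinguishes the two states.

Now take a Pauli basis with exactly $j$ letters different from $Y$. The operator
$E_0-E_1=(X+Z)/\sqrt2$ has zero diagonal in the $Y$ basis. So each diagonal
entry of $E_{x_1}\otimes\dots\otimes E_{x_n}$ depends on only $j$ coordinates of
$x$, and is a polynomial of degree at most $j$. If $j<D$, the diagonal of
$\Gamma$ vanishes and the one-shot laws coincide.

Suppose that $j\ge D$. The diagonal of $E_0$ or $E_1$ has $\ell_1$ norm $1$ in
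the $Y$ basis and $2^{-1/2}$ in the $X$ and $Z$ bases. The one-shot distance is
then at most $2^{-j/2}\le2^{-D/2}$. By \eqref{eq:twopoint}, $M\ge2^{D/2-1}$.
\end{proof}

\section{Discussion and Future Directions}\label{sec:discussion}

The hierarchy that \cite{GQZGW} builds into a family has a counterpart in every
state with noticeable stabilizer fidelity. For estimating all stabilizer
fidelities at fixed accuracy, classical feedback between copies lets local Pauli
bases match the $O(n^2)$ copy bound of global Clifford shadows up to a
logarithmic factor. For the classes $\cO_B$, Theorems~\ref{thm:spectrum}
and~\ref{thm:lower} show that polynomial dependence on the two norms is
sufficient and cannot be avoided.

The main open question is computational. Maximizing over $z$ in a probe is a
noisy parity problem, so a fast algorithm may need a different approach, but we
have no hardness proof. We also have not determined the optimal powers of $n$
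and $1/\varepsilon$. Theorem~\ref{thm:lower}(iv) concerns arbitrary inputs, and
it leaves open whether a pure state promised to have polynomial stabilizer rank
or extent can be learned in this model. Finally, one can ask whether arbitrary
product bases allow an analogue of Theorem~\ref{thm:main} for stabilizer states
rotated by unknown single-qubit unitaries.

\end{document}
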